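# Proximal Synthetic Controls without a Donor–Proxy Split: A Sharp Identification Condition under Clustered Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal synthetic control methods divide the control units into donors, which form the synthetic control, and proxies, which identify its weights. We ask whether such a division is necessary. We consider a linear model with $r$ latent factors, a fixed number of units, and errors that are independent across known clusters of units. Among models with at most $r$ factors, the treatment effect on the treated is identified for every law of the factors and errors if and only if the control loadings satisfy a dimension condition of Brascamp–Lieb type. When each unit is its own cluster, this condition implies that a valid division exists. With larger clusters it can hold when no valid division exists and the loadings are not identified from pre-treatment data. We introduce a linear moment equation in which every control unit may be both a donor and a proxy. It identifies the effect whenever the condition holds, and yields a closed-form root-$T$ estimator under regularity conditions that allow non-stationary factors. With three clusters of $m$ controls and generic loadings, the number of factors that can be accommodated rises from $m$ to $3m/2$, and this limit is sharp.

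## 1 Introduction

A synthetic control (SC) predicts the untreated outcome of a treated unit by a weighted combination of control units (Abadie et al., 2010). When outcomes are noisy measurements of latent factors and the number of units is fixed, least squares weights are generally inconsistent (Ferman and Pinto, 2021). Shi et al. (2021) resolved this problem by splitting the controls. Donors enter the SC, and the remaining units serve as proxies that supply moment equations for the weights. Qiu et al. (2024) and Liu et al. (2024) extended the approach, and Imbens et al. (2021) and Deaner (2021) studied non-unique weights in related models. All of these methods use two conditionally independent sets of measurements.

Shi et al. (2021) allow the errors of donors to be dependent. Dependence limits the available splits, because units that share local shocks must be placed on the same side. If the controls come from three regions, one side receives at most one region, however informative the three are together. It is then unclear whether the absence of a valid split reflects a limit of the method or a limit of the data.

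The factor analysis literature does not settle this question, because it targets the loadings. The row deletion condition of Anderson and Rubin (1956) and the instrumental variable estimator of Madansky (1964) themselves rest on disjoint sets of variables. Heaton and Solo (2012) and Williams (2020) give sufficient conditions with dependent errors. Saunderson et al. (2012) study when a convex program separates a low-rank matrix from a block diagonal one. Bekker and ten Berge (1997) treat generic parameters with uncorrelated errors. As we will show, the treatment effect can be identified when the low-rank part of the covariance matrix is not.

In this paper, we characterize the loadings under which the effect is identified without restricting the laws of the factors and errors. We then attain this boundary with a linear estimating equation. The idea is to replace the two labels "donor" and "proxy" by a score for each cluster, and to weight each cross-moment by a difference of scores. All within-cluster moments then cancel. A split corresponds to scores in $\{0,1\}$. Distinct real scores suffice for generic loadings, and matrix scores suffice in general. To our knowledge, the characterization and the estimating equation are new.

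We borrow several mathematical ideas. Our condition has the form of the subspace condition of Bennett et al. (2008), whose connection with non-commutative rank was developed by Garg et al. (2018). Commutators are a classical device in the study of displacement rank (Kailath et al., 1979) and tensor rank (Strassen, 1983).

Section 2 sets up the model and reviews splitting. Section 3 gives the identification theorem, the moment equation, the estimator and a nonparametric extension. Section 4 compares the reach of the two approaches, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Review of proximal synthetic control methods

We observe units $i=0,\dots,N$ at times $t=1,\dots,T$. Unit $0$ has outcome $Y_t$ and is treated after time $T_0$, and $T_1=T-T_0$. The controls have outcomes $W_t=(W_{1t},\dots,W_{Nt})^\top$. The target is the average treatment effect on the treated (ATT), $\tau_t=E[Y_t(1)-Y_t(0)]$ for $t>T_0$.

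**Assumption 1 (Interactive fixed effects model).** For all $t$ and $i\ge1$,
$$Y_t=\tau_t\mathbb 1(t>T_0)+\mu_0^\top\lambda_t+\varepsilon_{0t},\qquad W_{it}=\mu_i^\top\lambda_t+\varepsilon_{it}.$$
The factors $\lambda_t\in\mathbb R^r$ and errors $\varepsilon_t\in\mathbb R^{N+1}$ have finite second moments, and $E[\varepsilon_t\mid\lambda_t]=0$. The matrix $M=(\mu_0,\dots,\mu_N)^\top$ has rank $r$, and $\Phi=T_0^{-1}\sum_{t\le T_0}E[\lambda_t\lambda_t^\top]$ is positive definite.

**Assumption 2 (Clustered errors).** The units are partitioned into known clusters $c=0,\dots,G$, with the treated unit in cluster $0$. For each $t\le T_0$, the error vectors of the clusters are independent given $\lambda_t$.

**Assumption 3 (Existence of synthetic control).** $\mu_0=\sum_{i=1}^N w_i\mu_i$ for some real weights $w_i$.

Dependence within clusters and over time is unrestricted. Cluster $0$ may or may not contain controls. Any weights satisfying Assumption 3 give $\tau_t=E[Y_t-w^\top W_t]$.

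Shi et al. (2021) choose donors $\mathcal D$ and proxies $\mathcal Z$, and solve
$$E\Big[W_{jt}\Big(Y_t-\sum_{i\in\mathcal D}w_iW_{it}\Big)\Big]=0,\qquad j\in\mathcal Z,\ t\le T_0.\tag{1}$$
We call $(\mathcal D,\mathcal Z)$ a *valid split* if no cluster meets both $\mathcal Z$ and $\mathcal D\cup\{0\}$, and
$$\mu_0\in\operatorname{span}\{\mu_i:i\in\mathcal D\}\subseteq\operatorname{span}\{\mu_j:j\in\mathcal Z\}.$$

**Remark 1.** The last inclusion is needed for Eq. (1) to have full column rank for every $\Phi$. Let $\Lambda_{\mathcal D}$ and $\Lambda_{\mathcal Z}$ be the two loading matrices. If the inclusion fails, some $x$ has $\Lambda_{\mathcal Z}x=0$ and $a=\Lambda_{\mathcal D}x\ne0$. Since $x^\top\Lambda_{\mathcal D}^\top a>0$, some positive definite $\Phi$ maps $\Lambda_{\mathcal D}^\top a$ to $x$, and then $\Lambda_{\mathcal Z}\Phi\Lambda_{\mathcal D}^\top a=0$. For centered Gaussian data, nonlinear functions of the proxies do not raise this rank.

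## 3 A proximal approach to SC without splitting

### 3.1 Identification of the causal effect on the treated

A *model* consists of loadings, effects, and a law for the factor and error processes, satisfying Assumptions 1–2. Let $\mathcal M(k)$ be the class of models with at most $k$ factors. Let $\mathcal M_{\rm SC}(k)$ be the subclass satisfying Assumption 3.

Fix a loading matrix $M$ with $r\ge1$ columns. We say that $M$ *identifies the ATT* in a class if every model with loadings $M$ has the same effects $\tau_t$ as every member of the class that generates the same law for the observed panel. Identification is thus required whatever the law of the factors and errors.

Let $\Lambda_c$ be the matrix with rows $\mu_i^\top$ for the control units in cluster $c$. For a subspace $H\subseteq\mathbb R^r$, define
$$\delta(H)=\sum_{c=0}^G\dim(\Lambda_cH)-2\dim H .$$

**Assumption 4 (Double coverage).** $\delta(H)\ge0$ for every subspace $H\subseteq\mathbb R^r$.

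This says that the clusters, taken together, measure every group of factor directions at least twice. It does not ask that the measurements can be sorted into two complete sets. Taking $H=\bigcap_c\ker\Lambda_c$ shows that it implies Assumption 3.

Call $H$ *visible* if $\mu_i^\top x\neq0$ for some $x\in H$ and some unit $i$ in cluster $0$, possibly the treated unit. The following theorem is proved in Section A of the Supplementary Material.

**Theorem 1 (Sharp identification of the ATT).**

(a) *$M$ identifies the ATT in $\mathcal M(r)$ if and only if Assumption 4 holds.*

(b) *Let $M$ satisfy Assumption 3, and let $k\ge r$. Then $M$ identifies the ATT in $\mathcal M_{\rm SC}(k)$ if and only if $\delta(H)\ge k-r$ for every visible $H$.*

*In both parts, a failure of identification is witnessed by two Gaussian models that are independent over time.*

Part (b) covers an analyst who is certain that an SC exists but knows only an upper bound on the number of factors. When $k=r$, the conditions in (a) and (b) agree for almost every $\mu_0$, since any fixed nonzero subspace is visible for almost every $\mu_0$.

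With independent errors, the theorem gives a converse to Shi et al. (2021).

**Corollary 1 (Independent errors).** *Suppose every cluster is a single unit. Then Assumption 4 holds if and only if the control loadings contain two disjoint bases of $\mathbb R^r$. Moreover, if $M$ satisfies Assumption 3 and identifies the ATT in $\mathcal M_{\rm SC}(r)$, then a valid split exists.*

This conclusion fails for larger clusters, so a different estimating equation is needed.

### 3.2 Identification of synthetic control weights

Give each cluster a real score, with score $0$ for cluster $0$. Write $s_i$ for the score of the cluster containing unit $i$. For each control $j$, consider
$$E\Big[W_{jt}\Big\{s_jY_t-\sum_{i=1}^N(s_j-s_i)\alpha_iW_{it}\Big\}\Big]=0.\tag{2}$$
No unit in the cluster of $j$ appears inside the braces, so the errors do not contribute to this expectation. The factor part of the braces is
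$$s_j\Big(\mu_0-\sum_i\alpha_i\mu_i\Big)^{\!\top}\lambda_t+\Big(\sum_is_i\alpha_i\mu_i\Big)^{\!\top}\lambda_t .$$
It vanishes if $\alpha$ is a set of SC weights that also satisfies $\sum_is_i\alpha_i\mu_i=0$.

To cover all loadings satisfying Assumption 4, we let the scores be real $d\times d$ matrices. They are again constant within clusters and zero on cluster $0$. Write $S_i$ for the score of unit $i$, let $\alpha_i\in\mathbb R^d$, and let $\iota=(1,0,\dots,0)^\top\in\mathbb R^d$. For $x\in\mathbb R^{N+1}$, define $U(x;\alpha)\in\mathbb R^{Nd}$ by its blocks
$$U_j(x;\alpha)=x_j\Big\{S_j\iota\,x_0-\sum_{i=1}^N(S_j-S_i)\alpha_ix_i\Big\},\qquad j=1,\dots,N.$$
With $X_t=(Y_t(0),W_t^\top)^\top$, the proposed moment equation is
$$\frac1{T_0}\sum_{t\le T_0}E[U(X_t;\alpha)]=0.\tag{3}$$

Let $B(S)$ be the $Nd\times2rd$ matrix whose $j$th block row is $(\mu_j^\top\otimes I_d,\ \mu_j^\top\otimes S_j)$. We call the scores *admissible* if $B(S)$ and $B(S^\top)$ both have full column rank, where $S^\top$ denotes the transposed scores. The next two theorems are proved in Section B.

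**Theorem 2 (Moment condition for $\alpha$).** *Under Assumptions 1–2 with admissible scores, Eq. (3) has a solution. Its solutions are exactly the $\alpha$ such that*
$$\sum_i\alpha_i\mu_i^\top=\iota\mu_0^\top,\qquad\sum_iS_i\alpha_i\mu_i^\top=0.\tag{4}$$
*For every solution, $w_i=\iota^\top\alpha_i$ are SC weights, and $\tau_t=E[Y_t-w^\top W_t]$ for $t>T_0$.*

**Theorem 3 (Existence of admissible scores).** *The following are equivalent.*

(i) *Assumption 4 holds.*

(ii) *Admissible scores exist for some $d$.*

(iii) *For every $d\ge N$, Lebesgue-almost all scores are admissible.*

The analyst can therefore draw the scores at random. No knowledge of $r$, the loadings or a donor pool is used. By Theorem 1(a), the resulting linear equation identifies the ATT for every $M$ that identifies it in $\mathcal M(r)$.

**Example 1 (Classical setting).** Take $d=1$. Give score $1$ to the clusters containing proxies and score $0$ to all others, and set $\alpha_i=0$ outside $\mathcal D$. Then Eq. (2) is Eq. (1) for $j\in\mathcal Z$, and it is trivial for $j\in\mathcal D$.

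**Example 2 (No valid split).** Let $f_1,f_2,f_3$ be the standard basis of $\mathbb R^3$, and let $\mu_0=f_1+f_2+f_3$. Six controls have loadings $(f_1,f_2)$, $(f_2,f_3)$ and $(f_3,f_1)$ in clusters $0$, $1$ and $2$. Donors and proxies would each need two clusters, so there is no valid split. The scores $0,1,2$ are admissible, and Eq. (3) returns the SC $W_{1t}+W_{2t}+2W_{4t}-W_{5t}$.

### 3.3 Estimation and inference

Fix admissible scores, and write the sample moment as $T_0^{-1}\sum_{t\le T_0}U(X_t;\alpha)=\widehat b-\widehat C\alpha$. Solutions of Eq. (3) need not be unique. Following Imbens et al. (2021), we target the solution $\alpha^*$ of minimum norm with a small ridge penalty:
$$\widehat\alpha=(\widehat C^\top\widehat C+\kappa I)^{-1}\widehat C^\top\widehat b,\qquad\kappa=T_0^{-3/4}.$$
With $\widehat w_i=\iota^\top\widehat\alpha_i$, we estimate $\bar\tau=T_1^{-1}\sum_{t>T_0}\tau_t$ by
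$$\widehat\tau=T_1^{-1}\sum_{t>T_0}(Y_t-\widehat w^\top W_t).$$

Let $\widehat\Phi=T_0^{-1}\sum_{t\le T_0}\lambda_t\lambda_t^\top$, and let $\bar\lambda$, $\bar\varepsilon$ and $\bar W$ denote post-treatment averages.

**Assumption 5 (Regularity).** The loadings are fixed, and $T_0/T_1$ tends to a limit in $(0,\infty)$. Both $\|\widehat\Phi^{-1}\|$ and $\bar\lambda^\top\widehat\Phi^{-1}\bar\lambda$ are $O_p(1)$. For units $i,j$ in different clusters, the following are $O_p(T^{-1/2})$:
$$\bar\varepsilon,\qquad\frac1{T_0}\sum_{t\le T_0}\varepsilon_t\lambda_t^\top\widehat\Phi^{-1/2},\qquad\frac1{T_0}\sum_{t\le T_0}\varepsilon_{it}\varepsilon_{jt}.$$

The matrix $\widehat\Phi$ may diverge, as it does for a linear trend or a random walk. The three bounds on the errors hold, for instance, if the errors are stationary with absolutely summable autocovariances, and the factor process and the cluster error processes are mutually independent.

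Put $a^*=(1,-\iota^\top\alpha_1^*,\dots,-\iota^\top\alpha_N^*)^\top$ and $B=B(S)$, and define
$$\bar U=\frac1{T_0}\sum_{t\le T_0}U(X_t;\alpha^*),\qquad g=B(B^\top B)^{-1}\binom{0}{\widehat\Phi^{-1}\bar\lambda\otimes\iota}.$$
The following result is proved in Section C.

**Theorem 4 (Root-$T$ estimation).** *Under Assumptions 1, 2 and 5 with admissible scores,*
$$\widehat\tau-\bar\tau=a^{*\top}\bar\varepsilon-g^\top\bar U+o_p(T^{-1/2})=O_p(T^{-1/2}).$$
*The vector $\widehat g=(\widehat C\widehat C^\top+\kappa I)^{-1}\widehat C(\bar W\otimes\iota)$ satisfies $\widehat g-g=o_p(1)$. If in addition $g$ converges in probability to a constant $g_\infty$, and $\sqrt T(a^{*\top}\bar\varepsilon,\bar U^\top)^\top\to_d N(0,V)$, then*
$$\sqrt T(\widehat\tau-\bar\tau)\to_d N\big(0,(1,-g_\infty^\top)V(1,-g_\infty^\top)^\top\big).$$

In the last case, $\widehat g$ and any consistent estimator of $V$ give a consistent estimator of the limiting variance.

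### 3.4 Nonparametric identification

The cancellation in Eq. (2) does not require linearity. Let $W^c_t$ collect the control outcomes in cluster $c$. In this subsection $s_c$ denotes a real score for cluster $c$, with $s_0=0$. Fix a pre-treatment time $t_0$ with $E[Y_{t_0}^2]<\infty$.

**Assumption 1′ (Latent variable model).** $Y_t=Y_t(0)$ for $t\le T_0$, $Y_t=Y_t(1)$ afterwards, and the controls are unaffected by treatment. Given $\lambda_t$, the cluster subvectors of $X_t$ are independent, with a law that does not depend on $t$. For $t>T_0$, the law of $\lambda_t$ is absolutely continuous with respect to that of $\lambda_{t_0}$.

**Assumption 4′ (Joint completeness).** If square-integrable functions $u,v$ satisfy $E[u(\lambda_{t_0})+s_cv(\lambda_{t_0})\mid W^c_{t_0}]=0$ for every $c$, then $u(\lambda_{t_0})=v(\lambda_{t_0})=0$ almost surely.

**Theorem 5 (Moment condition for additive bridge functions).** *Under Assumptions 1′ and 4′, square-integrable functions $h_0,\dots,h_G$ satisfy, at $t=t_0$,*
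$$E\Big[s_cY_t-\sum_{c'}(s_c-s_{c'})h_{c'}(W_t^{c'})\,\Big|\,W_t^c\Big]=0\quad\text{for every }c\tag{5}$$
*if and only if, at $t=t_0$,*
$$\sum_cE[h_c(W^c_t)\mid\lambda_t]=E[Y_t(0)\mid\lambda_t],\qquad\sum_cs_cE[h_c(W^c_t)\mid\lambda_t]=0.\tag{6}$$
*Any solution gives $\tau_t=E[Y_t-\sum_ch_c(W^c_t)]$ at each $t>T_0$ at which the potential outcomes and the $h_c(W_t^c)$ are integrable.*

**Example 3 (Categorical outcomes).** Let $\lambda_{t_0}$ take $K$ values, and let each of three clusters contain one control with $m$ categories. One side of any split has at most one control, and this control cannot be complete if $K>m$. Nevertheless, take any distinct scores and suppose $3m\ge2K+1$. Then Assumption 4′ holds and Eq. (5) is solvable for almost all conditional laws of the controls. Three ternary controls thus adjust for four latent states, using only linear equations in two-way tables. Tensor methods also avoid completeness, but they use three-way tables (Allman et al., 2009).

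Theorem 5 and this example are proved in Section E.

## 4 Comparison with donor–proxy splits

We return to the linear model. Let $m_c$ be the number of controls in cluster $c$. The results of this section are proved in Section D.

**Theorem 6 (Generic loadings).** *Fix distinct real scores for the clusters. For Lebesgue-almost every $M$:*

(a) *Assumption 4 holds if and only if $\sum_c\min(m_c,r)\ge2r$, and in that case the scores are admissible.*

(b) *A valid split exists if and only if some union of clusters, excluding cluster $0$, contains at least $r$ and at most $N-r$ controls.*

Thus $2r$ controls generically suffice whenever no cluster holds more than half of them. This is the same number that is needed with independent errors.

Theorem 1 exhibits one unfavorable law when Assumption 4 fails. With three clusters there is a much stronger converse.

**Theorem 7 (Three clusters).** *Let $G=2$ and $\mathcal K_c=\ker\Lambda_c$.*

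(a) *Assumption 4 holds if and only if the sum $\mathcal K_0+\mathcal K_1+\mathcal K_2$ is direct. In that case, any distinct real scores are admissible.*

(b) *Suppose $\mu_0^\top x\ne0$ for some $x\in\mathcal K_0\cap(\mathcal K_1+\mathcal K_2)$. Take any positive definite $\Phi$ and any block diagonal positive definite $\Omega$. Let all the vectors $\lambda_t$ and $\varepsilon_t$ be independent, with $\varepsilon_t\sim N(0,\Omega)$, $\lambda_t\sim N(0,\Phi)$ before treatment and $\lambda_t\sim N(\ell,\Phi)$ after it. If $\ell$ avoids finitely many hyperplanes, then for every sufficiently small $|\eta|$ some $r$-factor model has the same observed law and effects $\tau_t+\eta$. That model satisfies Assumption 3 if $M$ does.*

(c) *Suppose Assumption 4 holds and $r\ge m_0+2$. Then for every such $\Phi$ and $\Omega$, the Gaussian pre-treatment law fails to determine the column space of $M$ in $\mathcal M(r)$.*

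**Example 4 (Three regions).** For three clusters of $m$ controls and generic loadings, Theorems 6 and 7 give the following.

| Number of factors | Valid split | ATT in $\mathcal M(r)$ |
|---|---|---|
| $r\le m$ | exists | identified for every law |
| $m<r\le3m/2$ | none | identified for every law, by Eq. (3) with $d=1$ |
| $r>3m/2$ | none | not identified at the Gaussian laws of Theorem 7(b) |

For $m+2\le r\le3m/2$, Eq. (3) recovers valid SC weights from pre-treatment data that do not identify the loadings, even up to a change of basis.

**Example 5 (Many measurements, but no split).** Associate each factor with a set of at least two clusters other than cluster $0$. Each cluster in the set has one control that loads on this factor alone. Let $\mu_0=(1,\dots,1)^\top$.

Any distinct real scores are admissible, because $B(S)$ decomposes into Vandermonde blocks of rank two. A valid split amounts to a two-coloring of the clusters in which none of the sets is monochromatic. Deciding whether one exists is NP-hard (Lovász, 1973). If the sets are all $q$-subsets of $2q-1$ clusters, there is no valid split, although each factor has $q$ independent measurements.

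**Example 6 (Matrix scores can be necessary).** Let $f_1,\dots,f_8$ be the standard basis of $\mathbb R^8$. Give the controls in clusters $0,\dots,4$ the loadings
$$\{f_5,\dots,f_8\},\quad\{f_1,\dots,f_4\},\quad\{f_l-f_{l+4}:l\le4\},\quad\{f_2-f_5,\ f_4-f_7\},\quad\{f_3-f_5,\ f_4-f_6\}.$$
No real scores are admissible, but almost all $2\times2$ scores are.

## 5 Discussion

With independent errors, identification for every law in the sense of Section 3.1 requires a donor–proxy split to exist. With clustered errors it does not. Double coverage is the exact requirement in $\mathcal M(r)$, and a linear proximal equation attains it.

These results have several limitations. First, the clusters must be known, and every control must be unaffected by treatment. A split can use proxies that are subject to spillover, whereas our weights may involve all controls. Second, Theorem 1 concerns identification for every law, given a bound on the number of factors. With many small clusters, weaker conditions can suffice at generic laws (Bekker and ten Berge, 1997). Third, the estimator requires Assumption 4, so it does not cover the exceptional loadings that satisfy only the condition in Theorem 1(b). Finally, the scores affect the variance. We have not studied their optimal choice or the finite-sample performance of the estimator.

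## Supplementary Material

### A Proofs of Theorem 1 and Corollary 1

Let $e_0\in\mathbb R^{N+1}$ be the coordinate vector of the treated unit, and let $L=\operatorname{col}M$. Assumption 3 says that some $a\perp L$ has $a_0=1$, which is equivalent to $e_0\notin L$. Call a subspace *adapted* if it is spanned by vectors that are each supported on a single cluster. Block diagonality always refers to the clusters.

**Sufficiency.** Suppose a model with loadings $M$ and a model with $r'$ factors and loadings $M'$ have the same observed law, but $\tau_t\neq\tau_t'$ for some $t$. Put $A=M\Phi M^\top$, $A'=M'\Phi'M'^\top$ and $L'=\operatorname{col}M'$.

Equality of the means at time $t$ gives $e_0\in L+L'$. Equality of the pre-treatment second moments shows that $\Delta=A'-A$ is block diagonal. Hence $R_\Delta=\operatorname{col}\Delta$ is adapted, and $L+L'=L+R_\Delta$.

Let $p=\dim(L\cap R_\Delta)$. On $\ker A'$ we have $\Delta=-A$, so $\Delta$ maps $\ker A'$ into $L\cap R_\Delta$. The kernel of this map is $(L+L')^\perp$. Therefore
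$$p\ge\dim(L+L')-r'=r+\dim R_\Delta-p-r',$$
that is,
$$\dim R_\Delta-2p\le r'-r.\tag{A.1}$$

Put $R=R_\Delta+\operatorname{span}(e_0)$ and $H=\{x:Mx\in R\}$, so that $\dim H=\dim(L\cap R)$. Deleting coordinate $0$ maps $R$ onto an adapted subspace of dimension $\dim R-1$ that contains every $\Lambda_cH$. Thus
$$\delta(H)\le\dim R-1-2\dim H.$$
If $e_0\in R_\Delta$, then $\dim R=\dim R_\Delta$ and $\dim H=p$. Otherwise both dimensions increase by one, because $L+R=L+R_\Delta$. In either case Eq. (A.1) gives $\delta(H)\le r'-r-1$. This proves sufficiency in (a).

For (b), it remains to show that $H$ is visible when the second model satisfies Assumption 3. Suppose not, so that every vector in $L\cap R$ vanishes on cluster $0$. Write $e_0=v+u$ with $v\in L$ and $u\in R_\Delta$. Then $v\in L\cap R$, so the cluster-$0$ part of $u$ is $e_0$. Hence $e_0$ lies in the column space of the cluster-$0$ block $\Delta_{00}$.

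Now take $a$ with $a_0=1$ and $A'a=0$. Then $\Delta a=-Aa\in L\cap R$, so the cluster-$0$ part of $a$ lies in $\ker\Delta_{00}$. Since $\Delta_{00}$ is symmetric, this part is orthogonal to $e_0$, contradicting $a_0=1$.

**Necessity.** Given a nonzero subspace $H$, we construct a competing model with at most $r+\delta(H)+1$ factors. It will satisfy Assumption 3 when $H$ is visible. This proves necessity in both parts.

Embed each $\Lambda_cH$ in the control coordinates of cluster $c$, and put
$$R=\operatorname{span}(e_0)\oplus\bigoplus_c\Lambda_cH,\qquad F=L\cap R.$$
Then $n=\dim R=1+\delta(H)+2\dim H$. Also $p=\dim F\ge\dim H$, since $MH\subseteq F$.

Choose a basis of $R$ whose vectors are each supported on one cluster. Order its coordinate functions $z_1,\dots,z_n$ so that $z_1,\dots,z_p$ restrict to coordinates on $F$. For small $\eta>0$, the quadratic form
$$q=-\sum_{l\le p}z_l^2+\eta\sum_{l>p}z_l^2$$
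has three properties:

1. Different cluster components of $R$ are $q$-orthogonal.
2. It has $p$ negative and $n-p$ positive directions.
3. It is negative definite on $F$.

If $H$ is visible, choose $v\in F$ that does not vanish on cluster $0$. Choose a linear function $z$ of the cluster-$0$ coordinates with $z(e_0)z(v)\ne0$. Adding a small multiple of $z^2$ to $q$ preserves properties 1–3, so we may assume that the associated bilinear form has $q(e_0,v)\neq0$.

Let $F'$ be the $q$-orthogonal complement of $F$ in $R$. Then $R=F\oplus F'$, and $q$ is positive definite on $F'$. In the visible case, $e_0\notin F'$.

For a $q$-orthogonal basis $(u_l)$ of $R$ with $q(u_l,u_l)=\pm1$, set
$$\Delta=\sum_lq(u_l,u_l)\,u_lu_l^\top.$$
This matrix represents the inverse of $q$, so it does not depend on the basis. By property 1 we may choose each $u_l$ within one cluster, which shows that $\Delta$ is block diagonal. Choosing instead bases of $F$ and $F'$ gives $\Delta=A_{F'}-A_F$. Here $A_F$ and $A_{F'}$ are positive semidefinite, with column spaces $F$ and $F'$.

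Write $L=F\oplus L_1$, and let $A_1$ be positive semidefinite with column space $L_1$. Then $A=A_F+A_1$ has column space $L$, so $A=M\Phi M^\top$ for a positive definite $\Phi$. The matrix $A'=A_{F'}+A_1$ has column space $L'=F'+L_1$. Since $L_1\cap R=\{0\}$,
$$\dim L'=r+n-2p\le r+\delta(H)+1,\qquad L'\cap R=F'.$$
In particular, $e_0\notin L'$ in the visible case.

Let the columns of $M'$ be a basis of $L'$, and write $e_0=y-y'$ with $y\in F$ and $y'\in F'$. Take $\sigma^2>\|\Delta\|$. Consider two Gaussian models in which all factor and error vectors are independent:

- $M\lambda_t\sim N(y\mathbb 1(t>T_0),A)$, $\varepsilon_t\sim N(0,\sigma^2I)$, and $\tau_t=0$;
- $M'\lambda_t'\sim N(y'\mathbb 1(t>T_0),A')$, $\varepsilon'_t\sim N(0,\sigma^2I-\Delta)$, and $\tau'_t=1$.

Both satisfy Assumptions 1–2. In both, the observations are independent $N(y\mathbb 1(t>T_0),A+\sigma^2I)$ vectors. ∎

**Proof of Corollary 1.** We use the base packing theorem of Edmonds (1965). A finite family of vectors in a space $F_0$ contains two disjoint bases of $F_0$ if and only if every subspace $F\subseteq F_0$ omits at least $2(\dim F_0-\dim F)$ of them.

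With singleton clusters,
$$\delta(F^\perp)=\#\{i\ge1:\mu_i\notin F\}-2(r-\dim F).$$
This proves the first claim, and also the second when Assumption 4 holds.

Otherwise, let $H_0$ minimize $\delta$, and put $F_0=H_0^\perp$. Since $\delta(H_0)<0$, Theorem 1(b) shows that $H_0$ is not visible, so $\mu_0\in F_0$. For every $F\subseteq F_0$,
$$0\le\delta(F^\perp)-\delta(H_0)=\#\{i\ge1:\mu_i\in F_0\setminus F\}-2(\dim F_0-\dim F).$$
The control loadings in $F_0$ therefore contain two disjoint bases of $F_0$. These form a valid split. ∎

### B Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Write the left side of Eq. (3) as $b-C\alpha$. Only products of outcomes from different clusters enter it, and their time-averaged expectations are $\mu_j^\top\Phi\mu_i$. Hence the blocks are
$$C_{ji}=(\mu_j^\top\Phi\mu_i)(S_j-S_i),\qquad b_j=(\mu_j^\top\Phi\mu_0)S_j\iota.$$
With $B_*=B(S^\top)$, block multiplication gives
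$$C=B\Psi B_*^\top,\qquad b=B\Psi\binom{\mu_0\otimes\iota}{0},\qquad\Psi=\begin{pmatrix}0&-\Phi\otimes I_d\\\Phi\otimes I_d&0\end{pmatrix}.\tag{B.1}$$
Since $B\Psi$ is injective, $C\alpha=b$ is equivalent to $B_*^\top\alpha=\binom{\mu_0\otimes\iota}{0}$. This is Eq. (4), and it is solvable because $B_*^\top$ is surjective. Multiplying the first identity in Eq. (4) by $\iota^\top$ gives $\sum_iw_i\mu_i=\mu_0$. ∎

Theorem 3 uses the following known result. For a linear space $\mathcal B$ of matrices and a subspace $V$, let $\mathcal B(V)$ be the span of all $Jv$ with $J\in\mathcal B$ and $v\in V$.

**Fact.** *Let $\mathcal B$ be spanned by complex $n\times n$ matrices $J_1,\dots,J_m$, with $n\ge2$. Suppose $\dim\mathcal B(V)\ge\dim V$ for every subspace $V\subseteq\mathbb C^n$. Then for every $d\ge n-1$ there are $d\times d$ matrices $Q_l$ such that $\sum_lJ_l\otimes Q_l$ is invertible.*

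The hypothesis is equivalent to the tuple lying outside the null cone of the left-right action (King, 1994; see also Garg et al., 2016). The conclusion is then Theorem 1.8 of Derksen and Makam (2017).

**Proof of Theorem 3.** Regard $B(S)$ as the map that sends a pair of $d\times r$ matrices $(P,Q)$ to $((P+S_jQ)\mu_j)_{j\le N}$. Clearly (iii) implies (ii).

Assume (ii), and restrict this map to pairs whose rows lie in $H$. The domain has dimension $2d\dim H$, and the image has dimension at most $d\sum_c\dim\Lambda_cH$. Injectivity gives (i).

Assume (i). The inequality $\delta\ge0$ extends to complex subspaces. Indeed, $\delta$ is submodular, so
$$2\delta(H)=\delta(H)+\delta(\overline H)\ge\delta(H+\overline H)+\delta(H\cap\overline H)\ge0,$$
because the last two subspaces are complexifications of real ones. Also, $\delta(\mathbb R^r)\ge0$ gives $N\ge2r$.

Let $\mathcal B$ consist of the $N\times N$ matrices whose rows for cluster $c$ have the form $(u_c\Lambda_c,\ v_c\Lambda_c,\ Z_c)$. Here $u_c,v_c\in\mathbb C$, and $Z_c$ is an arbitrary matrix with $N-2r$ columns.

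If a subspace $V$ contains a vector with a nonzero entry among the last $N-2r$ coordinates, then $\mathcal B(V)=\mathbb C^N$. Otherwise, let $H$ be spanned by all $x$ and $y$ with $(x,y,0)\in V$. Then $\mathcal B(V)=\bigoplus_c\Lambda_cH$, whose dimension is at least $2\dim H\ge\dim V$. The Fact therefore applies.

Keep the first $2rd$ columns of the resulting invertible matrix. We obtain $d\times d$ matrices $U_c,V_c$ such that the matrix with block rows
$$(\Lambda_c\otimes U_c,\ \Lambda_c\otimes V_c)\tag{B.2}$$
has full column rank. After a small perturbation, every $U_c$ is invertible. Multiplying block row $c$ by $I\otimes U_c^{-1}$ shows that $B(S)$ is injective for the cluster scores $U_c^{-1}V_c$. Subtracting the score of cluster $0$ from every score is an invertible change of $(P,Q)$, so we may take that score to be zero.

Some maximal minor of $B(S)$ is thus a nonzero polynomial in the remaining scores. It is nonzero at almost every real point. Transposition preserves Lebesgue measure, so the same holds for $B(S^\top)$. This gives (iii). ∎

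### C Proof of Theorem 4

**Lemma C.1.** *Let $\widetilde C$ be a random matrix of fixed size whose Moore–Penrose inverse is $O_p(1)$. Let $\widetilde\alpha=O_p(1)$ lie in its row space. Suppose $\widehat C-\widetilde C$ and $\xi=\widehat b-\widehat C\widetilde\alpha$ are $O_p(T^{-1/2})$. Then the ridge solution with $\kappa\asymp T^{-3/4}$ satisfies $u=\widehat\alpha-\widetilde\alpha=o_p(1)$. Moreover, for every $\widetilde g=O_p(1)$ in the column space of $\widetilde C$,*
$$\widetilde g^\top\widetilde Cu=\widetilde g^\top\xi+o_p(T^{-1/2}).$$

*Proof.* The normal equations are
$$\widehat C^\top(\widehat Cu-\xi)+\kappa(u+\widetilde\alpha)=0.\tag{C.1}$$
Write $\widetilde\alpha=\widetilde C^\top\gamma$ with $\gamma=O_p(1)$. Multiplying Eq. (C.1) by $u^\top$ gives
$$\|\widehat Cu\|^2+\kappa\|u\|^2=(\xi-\kappa\gamma)^\top\widehat Cu+\kappa\gamma^\top(\widehat C-\widetilde C)u.$$
The right side is at most $O_p(T^{-1/2})(\|\widehat Cu\|+\sqrt\kappa\|u\|)$. Hence $\widehat Cu=O_p(T^{-1/2})$ and $u=O_p(T^{-1/8})$.

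Write $\widetilde g=\widetilde Cz$ with $z=O_p(1)$. Multiplying Eq. (C.1) by $z^\top$ gives $(\widehat Cz)^\top(\widehat Cu-\xi)=O_p(\kappa)$. Replacing $\widehat Cz$ by $\widetilde g$ changes the left side by $O_p(T^{-1})$. Replacing $\widehat Cu$ by $\widetilde Cu$ then changes it by $O_p(T^{-5/8})$. ∎

**Proof of Theorem 4.** Define
$$\Xi=\Big(T_0^{-1}\sum_{t\le T_0}\varepsilon_t\lambda_t^\top\Big)\widehat\Phi^{-1},\qquad\widetilde M=M+\Xi.$$
By Assumption 5, each of $\Xi\widehat\Phi^{1/2}$, $\Xi$ and $\Xi\bar\lambda$ is $O_p(T^{-1/2})$. Moreover,
$$\frac1{T_0}\sum_{t\le T_0}X_tX_t^\top=\widetilde M\widehat\Phi\widetilde M^\top+\frac1{T_0}\sum_{t\le T_0}\varepsilon_t\varepsilon_t^\top-\Xi\widehat\Phi\Xi^\top.\tag{C.2}$$

Let tildes denote the quantities in Eq. (B.1), and the vectors $\alpha^*$ and $g$, computed from $(\widetilde M,\widehat\Phi)$. With probability tending to one, $\widetilde B$ and $\widetilde B_*$ have full column rank. Then
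$$\widetilde C^+=(\widetilde B_*^\top)^+\widetilde\Psi^{-1}\widetilde B^+=O_p(1).$$
Both $\widetilde\alpha-\alpha^*$ and $\widetilde g-g$ are $O_p(T^{-1/2})$, and $g=O_p(1)$. The vectors $\widetilde\alpha$ and $\widetilde g$ lie in the row space and the column space of $\widetilde C$, respectively.

The pair $(\widehat C,\widehat b)$ is linear in the cross-cluster entries of Eq. (C.2). Therefore $\widehat C-\widetilde C=O_p(T^{-1/2})$, and
$$\xi=\bar U_\varepsilon+O_p(T^{-1}),\qquad\bar U_\varepsilon=\frac1{T_0}\sum_{t\le T_0}U(\varepsilon_t;\alpha^*)=O_p(T^{-1/2}).$$
Thus Lemma C.1 applies.

Let $\widetilde\Lambda$ consist of the control rows of $\widetilde M$. Eq. (B.1) gives $\widetilde C^\top\widetilde g=\widetilde\Lambda\bar\lambda\otimes\iota$. The post-treatment average of $X_t$ is $\widetilde M\bar\lambda+(\bar\varepsilon-\Xi\bar\lambda)$, and $\widetilde\alpha$ gives exact SC weights for $\widetilde M$. With $\widehat a=(1,-\widehat w^\top)^\top$, it follows that
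$$\begin{aligned}\widehat\tau-\bar\tau&=\widehat a^\top(\bar\varepsilon-\Xi\bar\lambda)-\widetilde g^\top\widetilde Cu\\&=a^{*\top}\bar\varepsilon-a^{*\top}\Xi\bar\lambda-g^\top\bar U_\varepsilon+o_p(T^{-1/2}).\end{aligned}\tag{C.3}$$
Every term is $O_p(T^{-1/2})$.

By Eq. (4), the braces in $U_j(x;\alpha^*)$ vanish at $x=M\lambda_t$. Hence
$$U_j(X_t;\alpha^*)-U_j(\varepsilon_t;\alpha^*)=(\mu_j^\top\lambda_t)\Big\{S_j\Big(\iota\varepsilon_{0t}-\sum_i\alpha_i^*\varepsilon_{it}\Big)+\sum_iS_i\alpha_i^*\varepsilon_{it}\Big\}.$$
The definition of $g$ gives $\sum_j\mu_j\otimes g_j=0$ and $\sum_j\mu_j\otimes S_j^\top g_j=\widehat\Phi^{-1}\bar\lambda\otimes\iota$. Consequently,
$$g^\top U(X_t;\alpha^*)=(\lambda_t^\top\widehat\Phi^{-1}\bar\lambda)\,a^{*\top}\varepsilon_t+g^\top U(\varepsilon_t;\alpha^*).$$
Averaging over $t\le T_0$ and substituting in Eq. (C.3) proves the expansion.

For $\widehat g$, apply Lemma C.1 with $(\widehat C^\top,\widetilde C^\top,\bar W\otimes\iota,\widetilde g)$ in place of $(\widehat C,\widetilde C,\widehat b,\widetilde\alpha)$. This is permitted because $\bar W-\widetilde\Lambda\bar\lambda=O_p(T^{-1/2})$. The normal limit follows from Slutsky's theorem. ∎

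### D Proofs for Section 4

**Proof of Theorem 6.** The inequality in (a) is necessary by taking $H=\mathbb R^r$.

Suppose it holds. Cut the list $1,\dots,r,1,\dots,r$ into consecutive runs, one for each cluster, with run $c$ of length at most $\min(m_c,r)$. The two copies of an index are $r$ places apart, so they fall in different runs. For each index $l$ in run $c$, give one control in cluster $c$ the $l$th standard basis vector as its loading. Give all other controls loading zero.

For these loadings, the nonzero rows of $B(S)$ form $r$ invertible $2\times2$ Vandermonde blocks. Some maximal minor is therefore a nonzero polynomial in the loadings. The scores are admissible for almost every $M$, and Theorem 3 gives Assumption 4.

For almost every $M$, any $r$ rows are linearly independent. A valid split then needs at least $r$ donors and $r$ proxies, and any such sets that respect the clusters will do. This proves (b). ∎

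**Proof of Theorem 7(a).** With three clusters,
$$\delta(H)=\dim H-\sum_c\dim(H\cap\mathcal K_c).$$
If the sum of the kernels is not direct, then $\delta(\mathcal K_0+\mathcal K_1+\mathcal K_2)<0$.

Suppose the sum is direct, and let $x+s_cy\in\mathcal K_c$ for three distinct scores $s_c$. These three vectors satisfy a linear relation whose coefficients are all nonzero. Directness forces each of them to vanish, so $x=y=0$. The scores are admissible, and Theorem 3 gives Assumption 4.

**Proof of Theorem 7(b).** Scale $x$ so that $\mu_0^\top x=1$. Let the columns of $\Gamma$ form a basis of $\mathcal K_1+\mathcal K_2$, with each column in $\mathcal K_1$ or in $\mathcal K_2$. Write $x=\Gamma z$, and put
$$\Pi=(\Gamma^\top\Phi^{-1}\Gamma)^{-1},\qquad\Phi_1=\Phi-\Gamma\Pi\Gamma^\top,\qquad\beta=\Pi\Gamma^\top\Phi^{-1}\ell.$$
Then $\Phi_1$ is positive semidefinite of rank $r-\operatorname{rank}\Gamma$. Also $\ell-\Gamma\beta=\Phi_1\Phi^{-1}\ell$ lies in $\operatorname{col}\Phi_1$.

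Write $M\Gamma=J_0+J_1$, where $J_0$ retains the rows of cluster $0$ and $J_1$ retains the others. Each column of $J_1$ is supported on one cluster, and $J_0z=e_0$.

Assume no entry of $\Pi^{-1}\beta=\Gamma^\top\Phi^{-1}\ell$ is zero. This excludes finitely many hyperplanes. For small $|\eta|$, there is then a diagonal matrix $D=O(|\eta|)$ with
$$D\,\Pi^{-1}(\beta-\eta z)=\eta z.$$
The matrix $\Pi'=\Pi+D$ is positive definite and satisfies $\Pi\Pi'^{-1}\beta=\beta-\eta z$. Set
$$J'=J_0\Pi\Pi'^{-1}+J_1,\qquad A'=J'\Pi'J'^\top+M\Phi_1M^\top.$$
Then $A'$ is positive semidefinite of rank at most $r$, and
$$\Delta=A'-M\Phi M^\top=J_0(\Pi\Pi'^{-1}\Pi-\Pi)J_0^\top+J_1DJ_1^\top$$
is block diagonal and $O(|\eta|)$. The column space of $A'$ contains
$$J'\beta+M(\ell-\Gamma\beta)=M\ell-\eta e_0.$$

Take the Gaussian model whose factor part has covariance $A'$, pre-treatment mean $0$ and post-treatment mean $M\ell-\eta e_0$. Give it error covariance $\Omega-\Delta$ and effects $\tau_t+\eta$. It has the same observed law as the original model.

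For small $|\eta|$, the rank of $A'$ is $r$, and $\operatorname{col}A'$ converges to $L$ as $\eta\to0$. The property $e_0\notin L$ is therefore preserved.

**Proof of Theorem 7(c).** Since $r\ge m_0+2$, some $x\ne0$ has $\Lambda_0x=0$ and $\mu_0^\top x=0$. Write $Mx=v_1+v_2$, with $v_c$ supported on cluster $c$. By Assumption 4, no nonzero vector in $L$ is supported on a single cluster. Hence $v_1,v_2\notin L$.

For $\gamma\ne1$ close to $1$, put $v_\gamma=\gamma v_1+\gamma^{-1}v_2$, which is not in $L$. Define
$$A'=M\Phi M^\top+\frac{v_\gamma v_\gamma^\top-(Mx)(Mx)^\top}{x^\top\Phi^{-1}x}.$$
This matrix is positive semidefinite of rank at most $r$, and its column space contains $v_\gamma$. It differs from $M\Phi M^\top$ by a small block diagonal matrix, which can be absorbed into $\Omega$. ∎

**Example 4.** The first two rows and the statements about splits follow from Theorem 6. If $r>3m/2$, generic loadings have $\dim\mathcal K_0=r-m$ and $\dim(\mathcal K_1+\mathcal K_2)=\min\{r,2(r-m)\}$. These dimensions sum to more than $r$. Theorem 7(b) therefore applies for almost every $\mu_0$.

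**Example 6.** Consider the matrix (B.2) with the five pairs
$$(U_c,V_c)=(I,0),\ (0,I),\ (I,I),\ (I,S),\ (I,S').$$
A pair $(P,Q)$ is in its kernel when $(U_cP+V_cQ)\Lambda_c^\top=0$ for all $c$. The first three clusters force $P=(Z,0)$ and $Q=(0,Z)$, where $Z$ has columns $z_1,\dots,z_4\in\mathbb R^d$. The last two give
$$z_2=Sz_1,\qquad z_4=Sz_3,\qquad z_3=S'z_1,\qquad z_4=S'z_2.$$
The kernel is thus isomorphic to $\ker(SS'-S'S)$.

For $d=2$, the commutator of $\operatorname{diag}(1,-1)$ and $\begin{pmatrix}0&1\\1&0\end{pmatrix}$ is invertible. The argument following Eq. (B.2) then shows that almost all $2\times2$ scores are admissible.

For $d=1$ the commutator is zero. Any five distinct real scores can be brought to the displayed form by an invertible linear change of $(P,Q)$ and a rescaling of each pair. Hence distinct real scores are never admissible. Admissibility is an open condition, so no real scores are admissible. ∎

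### E Proofs for Section 3.4

**Proof of Theorem 5.** Suppress the index $t_0$, and put
$$v(\lambda)=E\Big[Y-\sum_ch_c(W^c)\,\Big|\,\lambda\Big],\qquad u(\lambda)=\sum_cs_cE[h_c(W^c)\mid\lambda].$$
The integrand in Eq. (5) involves no outcome from cluster $c$. Its conditional mean given $(\lambda,W^c)$ is therefore $u(\lambda)+s_cv(\lambda)$. By Assumption 4′, Eq. (5) holds if and only if $u=v=0$, which is Eq. (6).

By Assumption 1′, Eq. (6) carries over to each post-treatment time. Taking expectations gives the formula for $\tau_t$. ∎

**Example 3.** Let $\Lambda_c$ be the $m\times K$ matrix of conditional probabilities of the control in cluster $c$. Let $B$ have block rows $(\Lambda_c,s_c\Lambda_c)$, and suppose it has rank $2K$.

Surjectivity of $B^\top$ makes Eq. (6) solvable. If $\pi>0$ is the probability vector of $\lambda_{t_0}$, the hypothesis of Assumption 4′ reads $\Lambda_c\operatorname{diag}(\pi)(u+s_cv)=0$ for all $c$. Injectivity of $B$ then gives $u=v=0$.

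It remains to find one triple with rank $2K$ in the affine space of matrices whose columns sum to one. Stochastic matrices have nonempty interior in this space, so the rank will then be $2K$ for almost all of them.

Extend the all-ones vector to a basis $\mathbf 1,b_1,\dots,b_{K-1}$ of $\mathbb R^K$. Since $3(m-1)\ge2(K-1)$, the construction in the proof of Theorem 6 assigns each $b_l$ to two clusters, with at most $m-1$ vectors per cluster. Use the assigned vectors, padded with zero rows, as the first $m-1$ rows of $\Lambda_c$. Choose the last row so that the columns sum to one. Every basis vector then lies in the row spaces of at least two clusters with distinct scores, so $B$ has rank $2K$. ∎
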